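# Limits of the Least Absolute Gradient Selector: the sample size needed for hard thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang's least absolute gradient selector (LAGS) is the convex program

$$\hat\beta=\arg\min_b\ \frac1n\|X^T(y-Xb)\|_1+\lambda\sum_{j=1}^p w_j|b_j| .$$

Like $l_0$ regularization, it can return the unshrunken least squares fit on the $k$ true predictors. We determine when this is possible.

1. For standard Gaussian designs with $1\ll k\ll p$, the best possible weights have a sharp threshold at $n=2p\log\min(k,p/k)$, whereas the existing guarantee needs $n$ of order $p^2$. Unless $k$ is polylogarithmic in $p$, the lower bound holds simultaneously for all symmetric norms of the gradient and all monotone penalties.
2. The inverse least squares weights have a sharp threshold at $n=2p\log k$.
3. No incoherent design, however constructed, permits $p/n\to\infty$. In contrast, an explicit design with $p=\binom n2$ works for every response.

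The failure has a first-order cost: at $p=n$, with vanishing penalties on the true predictors, the limiting variance of LAGS is about 24% above that of the oracle.

## 1 Introduction

Consider the linear model

$$y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),\quad \sigma>0,$$

where $X$ is $n\times p$ and $\beta$ has support $S$ of size $k<n$. The benchmark for variable selection is the *oracle fit* $\beta^*$, obtained by least squares on the columns in $S$. Best subset regression returns $\beta^*$ whenever it finds $S$, but it requires a combinatorial search.

Convex methods such as the Lasso [2] and the Dantzig Selector [3] shrink the coefficients they select. They do work with $p\gg n$: for Gaussian designs, Wainwright [4] located the Lasso's support recovery threshold at $n=2k\log(p-k)$. Folded concave penalties remove the shrinkage. Fan, Xue and Zou [5] showed that a few reweighted Lasso steps return $\beta^*$ exactly, still with $p\gg n$.

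Yang [1] proposed to obtain $\beta^*$ from the linear program

$$\min_b\ L(b)+\lambda\sum_j w_j|b_j|,\qquad L(b)=\tfrac1n\|X^T(y-Xb)\|_1, \tag{1}$$

with positive weights. Its solution is piecewise constant in $\lambda$, a behavior called pseudo-hard thresholding in [1]. Let $C=X^TX/n$, partitioned according to $S$ and $S^c$, and let $\|\cdot\|_\infty$ denote the largest absolute row sum of a matrix. The main results of [1] show that, with suitable weights, one of the constant pieces is $\beta^*$, provided that

$$\|C_{11}^{-1}C_{12}\|_\infty<1. \tag{2}$$

That paper also recommends LAGS for $p>n$, with ridge weights. We know of no later analysis of LAGS and no lower bound for it.

In this paper, we find how far these guarantees can be improved. For Gaussian designs, (2) requires $n\gtrsim p^2$. This can be lowered to $2p\log\min(k,p/k)$ and no further, even if the weights are chosen with knowledge of the data and the true model. For $k\le\sqrt p$, this is Wainwright's formula with the true and redundant predictors exchanged.

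Section 2 gives the optimality condition. Section 3 states the limits of LAGS, and Section 4 treats the weights recommended in [1]. Section 5 contains the proofs. Section 6 covers computation and the example, and Section 7 is a discussion.

## 2 Exactness of LAGS

### 2.1 Insight from the optimality condition

**Definition 2.1.** LAGS is *exact* at $(\lambda,w)$ if $\beta^*$ is the unique solution of (1).

Theorem 4.2 of [1] writes the selected coefficients as entries of the full least squares vector. Its subgradient argument gives $X_S^T(y-X\hat\beta)=0$, and hence the refit $\beta^*$, as in the proof of Theorem 3.1 there. We use the refit throughout.

We allow any $\lambda,w_j\ge0$, and we write

$$q=p-k,\quad r=y-X\beta^*,\quad Z=\operatorname{diag}(\operatorname{sign}\beta^*_S),\quad s=\operatorname{sign}(X_{S^c}^Tr),\quad h=C_{12}s .$$

**Lemma 2.1.** *Suppose that $C_{11}$ is invertible and that $\beta_S^*$ and $X_{S^c}^Tr$ have no zero entries. Define $t\in\mathbb R^k$ by*

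$$C_{11}t+h=\lambda Zw_S. \tag{3}$$

*If $\beta^*$ solves (1), then $\|t\|_\infty\le1$. If $\|t\|_\infty<1$ and $\lambda w_i>\|C\|_\infty$ for all $i\notin S$, then LAGS is exact.*

*Proof.* Since $X_S^Tr=0$, the subgradients of $L$ at $\beta^*$ are the vectors $-C(t',s)$ with $\|t'\|_\infty\le1$. This gives the first claim.

For the second, put $v=(t,s)$. For every $b$,

$$L(b)\ge v^TX^T(y-Xb)/n,\qquad \lambda\sum_j w_j|b_j|\ge(Cv)^Tb .$$

The right sides sum to a constant, and both inequalities are tight at $\beta^*$. Equality in the second forces $b_{S^c}=0$. Equality in the first forces $X_S^T(y-Xb)=0$. ∎

### 2.2 The redundant predictors matter

Let $X$ have independent $\mathcal N(0,1)$ entries, independent of $\epsilon$. We use a conditioning argument modeled on [4]. Let $\mathcal G$ be generated by $X_S$, $\epsilon$ and $X_{S^c}^Tr$. Given $(X_S,\epsilon)$, the variables $X_i^Tr$ and $X_S^TX_i$ are independent for $i\notin S$, because $X_S^Tr=0$. Hence, given $\mathcal G$,

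$$s_iX_S^TX_i/\sqrt n\ \ (i\notin S)\ \text{ are i.i.d. }\mathcal N(0,C_{11}),\qquad h\sim\mathcal N\big(0,\tfrac qnC_{11}\big). \tag{4}$$

So the redundant predictors pull on each true coefficient with a force of order $\sqrt{p/n}$, while the kink of $L$ resists a force of about one. The pull does not weaken as $\sigma\to0$ or as the weights outside $S$ grow.

Condition (2) ignores the cancellation in $h$. Given $X_S$, the first row of $C_{11}^{-1}C_{12}$ has $q$ independent centered normal entries of variance at least $(1-o_P(1))/n$. Thus, as $q\to\infty$, (2) requires $n\ge(2/\pi-o(1))q^2$.

## 3 Limits of LAGS

We use two conditions.

- **(a)** $X$ has independent $\mathcal N(0,1)$ entries and is independent of $\epsilon$.
- **(b)** $n>k$ and $M:=\min(k,p/k)\to\infty$.

Write $\beta_{\min}=\min_{j\in S}|\beta_j|$, and let "w.h.p." mean with probability tending to one. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

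**Theorem 3.1.** *Assume (a) and (b), and fix $\delta\in(0,2)$.*

*(i) Let $n\le(2-\delta)p\log M$. Whatever the values of $\beta_S$ and $\sigma$, w.h.p. there are vectors $b$ arbitrarily close to $\beta^*$ such that*

$$|b_j|\le|\beta_j^*|\ \text{ for all }j,\qquad \|X^T(y-Xb)\|<\|X^T(y-X\beta^*)\| \tag{5}$$

*in the $l_1$ norm. In particular, $\beta^*$ solves (1) for no choice of $(\lambda,w)$. If also $\log k/\log\log p\to\infty$, then $b$ can be chosen to satisfy (5) for all symmetric norms at once.*

*(ii) Let $n\ge(2+\delta)p\log M$ and $\beta_{\min}\ge2\sigma\sqrt{(\log k)/n}$. Then w.h.p. there are positive weights for which LAGS is exact on an interval of $\lambda$.*

By (5), $\beta^*$ is not even a local minimizer after we add any penalty that is nondecreasing in each $|b_j|$, convex or not. The norm and the penalty may both be chosen after seeing the data. This covers the weighted Dantzig Selector of [1, Section 8.1].

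The minimum in the threshold can be understood as follows. Roughly $ke^{-n/2p}$ entries of $h$ are too large for the kink to resist. When $k\ll\sqrt p$, one such entry is fatal. When $k\gg\sqrt p$, the weights on the other true predictors can repair roughly $k^2/p$ of them, acting through the off-diagonal part of $C_{11}$.

The next result shows that the discrepancy can be as large as the statistical error.

**Theorem 3.2.** *Assume (a), with $k$ fixed and $p/n\to\gamma\in(0,\infty)$. Suppose that $\lambda\max_{j\in S}w_j=o_P(1)$ and that $\lambda\min_{i\notin S}w_i>\|C\|_\infty$ w.h.p. Then any solution of (1) has $\hat\beta_{S^c}=0$ w.h.p., and*

$$\frac{\sqrt n}{\sigma}(\hat\beta_S-\beta_S)\ \Rightarrow\ \xi+\sqrt{\frac{\pi}{2\gamma}}\,\operatorname{sign}(\xi')\big(|\xi'|-\gamma^{-1/2}\big)_+ .$$

*Here $\xi,\xi'$ are independent $\mathcal N(0,I_k)$ vectors, and the operations are coordinatewise.*

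The oracle has limit $\xi$. At $\gamma=1$, each coordinate of the limit above has variance $1+\frac\pi2\mathbb E(|\xi_1'|-1)_+^2\approx1.24$.

One might hope to reach $p\gg n$ by constructing the design carefully. The next theorem shows that incoherence itself rules this out.

**Theorem 3.3.** *Let $X$ be deterministic, with unit diagonal in $C$.*

*(i) Fix $\alpha>0$. Suppose that $p/n\to\infty$ and*

$$\mu:=\max_{i\ne j}|C_{ij}|\le\min\{p^{-\alpha},1/(2k)\}.$$

*Draw $S$ uniformly among the sets of size $k$. Give $\beta_S$ arbitrary fixed magnitudes and independent uniform signs. The probability that $\beta^*$ has the signs of $\beta$ and solves (1) for some $(\lambda,w)$ is at most $2^{-k}+o(1)$.*

*(ii) Suppose that every $3\times3$ principal submatrix of $C$ has smallest eigenvalue at least $\delta>0$. Suppose also that, for every $j$ and every $y$, the least squares fit on column $j$ alone solves (1) for some $(\lambda,w)$. Then $p\le K(\delta)n$, where $K(\delta)$ depends only on $\delta$.*

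The order $p\asymp n$ is sharp, because an orthogonal design with $p=n$ has $h=0$.

## 4 How good are the least squares weights?

For $n>p$, the choice in [1] is $w_j=1/|\beta^{OLS}_j|$, where $\beta^{OLS}=(X^TX)^{-1}X^Ty$. We find its threshold under the signal strength condition of [1, Theorem 4.2].

**Theorem 4.1.** *Assume (a), (b), $n\ge2p$, and $\beta_{\min}\ge c\sigma\sqrt{2\log p}$ for a fixed $c>0$. Let $w_j=1/|\beta_j^{OLS}|$ and fix $\delta\in(0,2)$.*

*(i) If $n\ge(2+\delta)p\log k$, then w.h.p. LAGS is exact for all $\lambda\in[\lambda_0,2\lambda_0]$, where $\lambda_0=\beta_{\min}\sqrt{p/n}$.*

*(ii) If $n\le(2-\delta)p\log k$, then w.h.p. $\beta^*$ solves (1) for no $\lambda$.*

In words, these weights attain the optimal threshold, constant included, when $k\le\sqrt p$. When $k=p^a$ with $1/2<a<1$, they lose exactly a factor $a/(1-a)$.

## 5 Proofs of Theorems

The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [6]. Put $W=C_{11}-I$ and $\kappa=k/\sqrt n$. Under (a) and (b), it follows that w.h.p.

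$$\|W\|_{op}\le8\sqrt{k/n},\qquad \|C_{11}\|_{op}\le9,\qquad \|Wu\|_1\le8\kappa\|u\|_2\ \text{ for all }u. \tag{6}$$

By a chi-square tail bound, the diagonal entries of $C_{11}$ are also all within $n^{-1/4}$ of one w.h.p. These events belong to $\mathcal G$, and we work on them in Sections 5.1, 5.2 and 5.5.

### 5.1 Proof of Theorem 3.1(i)

**Reduction.** Label the redundant predictors $1,\dots,q$ in decreasing order of $|X_i^Tr|$. Almost surely there are no ties or zeros. Put

$$A=ZC_{11}Z,\qquad \zeta_i=-s_iZX_S^TX_i/\sqrt n .$$

Given $\mathcal G$, the $\zeta_i$ are independent $\mathcal N(0,A)$ by (4). On $U=\{u\in\mathbb R^k:u\ge0,\ \|u\|_2\le1\}$, define the concave functions

$$\phi_\ell(u)=\sum_{i\le \ell}\langle\zeta_i,u\rangle\quad(\ell<q),\qquad \phi_q(u)=\sum_{i\le q}\langle\zeta_i,u\rangle-\sqrt n\,\|Au\|_1 .$$

Take $b=\beta^*-\eta(Zu,0)$ with $\eta>0$ small, so that $|b_j|\le|\beta^*_j|$ for all $j$. In the vector $X^T(y-Xb)/\sqrt n$, the absolute value of the $i$th redundant entry falls by $\eta\langle\zeta_i,u\rangle$. The entries on $S$, previously zero, acquire total mass $\eta\sqrt n\|Au\|_1$.

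Thus the sum of the $\ell$ largest absolute entries falls by at least $\eta\phi_{\min(\ell,q)}(u)$. For the $l_1$ norm, it suffices to find $u$ with $\phi_q(u)>0$. If $\min_\ell\phi_\ell(u)>0$, all these sums shrink by at least a common factor. Ky Fan's dominance theorem [7] then gives (5) for every symmetric norm.

**The $l_1$ norm.** Let $\tau=\sqrt{(2-\delta/2)\log M}$. Eventually $\tau\ge\sqrt{n/q}$. Define

$$f(x)=\|(x-\tau\mathbf 1)_+\|_2=\max_{u\in U}\{\langle x,u\rangle-\tau\|u\|_1\},$$

$$\Lambda^2=kM^{-1+\delta/5}=M^{\delta/5}\max(1,k^2/p).$$

Then $\Lambda\to\infty$ and $k/\sqrt q=o(\Lambda)$. By (6),

$$\max_{u\in U}\big\{\langle x,u\rangle-\sqrt{n/q}\,\|Au\|_1\big\}\ge f(x)-8k/\sqrt q. \tag{7}$$

For $\Gamma\sim\mathcal N(0,A)$,

$$\mathbb Ef(\Gamma)^2\ge\sum_j\mathbb P(\Gamma_j>\tau+1)\ge kM^{-1+\delta/4-o(1)}\gg\Lambda^2 .$$

Since $f$ is 1-Lipschitz, the Gaussian Poincaré inequality gives $\operatorname{Var}f(\Gamma)\le9$. Hence

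$$f(\Gamma)\ge2\Lambda\quad\text{w.h.p.} \tag{8}$$

Applying (7) and (8) to $\Gamma=q^{-1/2}\sum_i\zeta_i$ gives $\max_U\phi_q>0$ w.h.p.

**All symmetric norms.** Suppose that $\max_U\min_\ell\phi_\ell\le0$. By the minimax theorem, some probability vector $\pi$ satisfies $\sum_\ell\pi_\ell\phi_\ell\le0$ on $U$. Normalize the vector with entries $\sum_{\ell\ge i}\pi_\ell$ to obtain a point $a$ of

$$K=\{a\in\mathbb R^q:a_1\ge\dots\ge a_q\ge0,\ \|a\|_2=1\}.$$

Then $\langle\sum_i a_i\zeta_i,u\rangle\le a_q\sqrt n\|Au\|_1$ on $U$, and $a_q\le q^{-1/2}$. So (7) gives $f(\sum_i a_i\zeta_i)\le8k/\sqrt q<\Lambda$. We show that w.h.p. no such $a$ exists.

We use Gordon's inequality in the form of [8, Theorem II.1(i)]. For compact index sets, continuous $\psi$, and $G,g,g'$ with independent standard normal entries,

$$\mathbb P\Big(\min_a\max_v\{v^TGa+\psi\}<x\Big)\le2\,\mathbb P\Big(\min_a\max_v\{\|a\|_2\,g^Tv+\|v\|_2\,g'^Ta+\psi\}\le x\Big).$$

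Take $a\in K$, $v\in A^{1/2}U$ and $\psi=-\tau\|A^{-1/2}v\|_1$. Since $\|v\|_2\le3$,

$$\mathbb P\Big(\min_{a\in K}f\big(\textstyle\sum_i a_i\zeta_i\big)<\Lambda\Big)\le2\,\mathbb P\Big(f(\Gamma)-3\max_{a\in K}|g'^Ta|\le\Lambda\Big). \tag{9}$$

W.h.p., $|\sum_{i\le\ell}g_i'|\le2\sqrt{\ell\log q}$ for all $\ell$. Summation by parts and Cauchy–Schwarz then give, for all $a\in K$,

$$|g'^Ta|\le2\sqrt{\log q}\,\sum_\ell a_\ell\big(\sqrt\ell-\sqrt{\ell-1}\big)\le2(1+\log q).$$

Since $M\le k$, we have $\Lambda\ge k^{\delta/10}\gg\log p$. By (8), the right side of (9) tends to zero. ∎

### 5.2 Proof of Theorem 3.1(ii)

Here $k/n\to0$. For a fixed unit vector $u$, split $X_S$ into its independent parts along $u$ and $u^\perp$. This gives

$$Wu\overset d=\rho\,\xi/\sqrt n+\omega u,\qquad \omega=\rho^2-1-\rho\langle\xi,u\rangle/\sqrt n, \tag{10}$$

where $n\rho^2\sim\chi^2_n$ and $\xi\sim\mathcal N(0,I_k)$ are independent. We need an inequality of Kashin type. Its proof uses the standard net argument for compressible vectors, as in [9].

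**Lemma 5.1.** *W.h.p., $\|u\|_1+\|Wu\|_1\ge\max(1,\kappa/8)\|u\|_2$ for all $u\in\mathbb R^k$.*

*Proof.* It suffices to show that $\|Wu\|_1\ge\kappa/8$ on $T=\{u:\|u\|_2=1,\ \|u\|_1\le\kappa/4\}$.

Fix $u\in T$. Outside an event of probability $e^{-\Omega(k)}$, we have $\rho\ge0.9$, $|\omega|\le1$ and $\|\xi\|_1\ge0.7k$. Then (10) gives $\|Wu\|_1\ge\kappa/4$.

Let $m=\lceil64^2\kappa^2\rceil=o(k)$. Each $u\in T$ is within Euclidean distance $\|u\|_1/\sqrt m\le1/256$ of its restriction to its $m$ largest entries. So $T$ contains a $1/64$-net of size at most $\binom km768^m=e^{o(k)}$. A union bound over this net, followed by (6), gives $\|Wu\|_1\ge\kappa/4-8\kappa/64$ on $T$. ∎

Flipping columns, we may assume that $\beta_S>0$. Given $X_S$, the error $\beta^*_S-\beta_S$ is $\mathcal N(0,\sigma^2C_{11}^{-1}/n)$. The bound on $\beta_{\min}$ therefore gives $Z=I$ w.h.p.

It suffices to find $t\in[-1,1]^k$ with $C_{11}t+h>0$ entrywise. Indeed, we then shrink $t$ slightly, define $w_S$ by (3) with $\lambda=1$, and take the other weights large. The strict inequalities of Lemma 2.1 persist for $\lambda$ near one. By the minimax theorem, such a $t$ exists if

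$$\|C_{11}u\|_1+\langle h,u\rangle>0\qquad\text{for all }u\ge0,\ u\ne0. \tag{11}$$

Fix $\theta\in(0,1/4)$ with $(1-4\theta)^2(1+\delta/2)>1+\delta/4$. Testing $C_{11}u=u+Wu$ against $(1-\theta)\mathbf 1+\theta\operatorname{sign}(Wu)$ gives

$$\|C_{11}u\|_1\ge(1-2\theta)\|u\|_1+\theta\|Wu\|_1+(1-\theta)\langle W\mathbf 1,u\rangle .$$

Put $R_1=\|(|h|-1+4\theta)_+\|_2$ and $R_2=\|(|W\mathbf 1|-\theta)_+\|_2$. The left side of (11) is then at least

$$\theta\big(\|u\|_1+\|Wu\|_1\big)-(R_1+R_2)\|u\|_2 .$$

By Lemma 5.1, it remains to show that $R_1+R_2=o_P(\max(1,\kappa))$.

For $H\sim\mathcal N(0,v)$ and $x\ge0$, we have $\mathbb E(|H|-x)_+^2\le ve^{-x^2/2v}$. The entries of $h$ have conditional variance at most $(1+o(1))p/n$. So, eventually,

$$\mathbb E[R_1^2\mid\mathcal G]\le\frac{2p}n\,kM^{-1-\delta/4}=2M^{-\delta/4}\max(p/n,\kappa^2).$$

For $R_2$, apply (10) to $u=\mathbf 1/\sqrt k$. W.h.p. $\rho\le2$ and $|\omega|\le\theta/2$, and then

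$$R_2^2\le\frac{4k}n\sum_j\Big(|\xi_j|-\tfrac\theta4\sqrt{n/k}\Big)_+^2=o_P(\kappa^2).$$

This proves (11). ∎

### 5.3 Proof of Theorem 3.2

We follow the convexity method of Pollard [10] and Knight [11]. The loss $L$ is $\|C\|_\infty$-Lipschitz in each coordinate, so $\hat\beta_{S^c}=0$ w.h.p.

Write $b_S=\beta^*_S+\sigma u/\sqrt n$. For $i\notin S$, put $a_i=X_i^Tr/(\sigma\sqrt n)$ and $x_i=X_i^TX_Su/n$. Then

$$\frac{\sqrt n}\sigma\big(L(b)-L(\beta^*)\big)=\|C_{11}u\|_1-\langle h,u\rangle+\sum_{i\notin S}\Delta_i,\qquad \Delta_i=|a_i-x_i|-|a_i|+s_ix_i .$$

Fix $u$ and condition on $(X_S,\epsilon)$. All the $a_i$ and $x_i$ are then independent centered normals. Their variances are, respectively, $v=\|r\|_2^2/(n\sigma^2)=1+o_P(1)$ and $u^TC_{11}u/n$. Hence

$$\sum_i\mathbb E\Delta_i=q\sqrt{2/\pi}\,\Big(\sqrt{v+u^TC_{11}u/n}-\sqrt v\Big)=\frac{\gamma\|u\|_2^2}{\sqrt{2\pi}}+o_P(1).$$

Also $0\le\Delta_i\le2|x_i|\mathbf 1\{|a_i|\le|x_i|\}$, so the conditional variance of the sum is $O_P(qn^{-3/2})=o_P(1)$. On the same scale, the penalty changes by at most $\lambda\max_Sw_j\|u\|_1=o_P(1)$. The rescaled objective is therefore

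$$\|u\|_1-\langle h,u\rangle+\gamma\|u\|_2^2/\sqrt{2\pi}+o_P(1).$$

After we add $\langle h,u\rangle$, these are convex functions converging pointwise in probability. So the error is uniform on compact sets [10]. Since $h=O_P(1)$ and the leading expression is strongly convex, every minimizer equals

$$\sqrt{\pi/2}\;\gamma^{-1}\operatorname{sign}(h)(|h|-1)_++o_P(1).$$

Finally, (4) shows that $(\sqrt n(\beta_S^*-\beta_S)/\sigma,\ h)\Rightarrow(\xi,\sqrt\gamma\,\xi')$. ∎

### 5.4 Proof of Theorem 3.3

For a fixed design, $h_j$ is a weighted sum of signs of Gaussian variables whose covariance matrix is singular. We need an anti-concentration bound for such sums.

Let $v_1,\dots,v_q$ be unit vectors with Gram matrix $R$, and let $\xi$ be standard Gaussian. Put

$$F=\sum_i a_i\operatorname{sign}\langle v_i,\xi\rangle .$$

Expand $\operatorname{sign}=\sum_{m\text{ odd}}c_mH_m$ in orthonormal Hermite polynomials. The $c_m^2$ are the Taylor coefficients of $\frac2\pi\arcsin$, so $c_m^2\asymp m^{-3/2}$ for odd $m$. We get the orthogonal expansion

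$$F=\sum_{m\text{ odd}}c_mF_m,\qquad F_m=\sum_i a_iH_m(\langle v_i,\xi\rangle),\qquad \mathbb EF_m^2=a^TR^{\circ m}a, \tag{12}$$

where $R^{\circ m}$ is the entrywise power. The next proof uses the contraction method from the theory of normal approximation and asymptotic independence on Wiener chaos [12, 13].

**Lemma 5.2.** *Consider a sequence of such sums with $\|a\|_2=1$ and $\|a\|_\infty\to0$. Put $\nu=\max_{i\ne l}|R_{il}|$, and suppose that $q\nu^d\to0$ for a fixed integer $d\ge2$. Then $\mathbb P(|F|\le\eta)\to0$ whenever $\eta\to0$.*

*Proof.* Uniformly in $m\ge d$, we have $\|R^{\circ m}-I\|_{op}\le q\nu^d\to0$, and so $\mathbb EF_m^2\to1$. Let $Q=\sum_{m<d}c_mF_m$ and $V=(\mathbb EQ^2)^{1/2}$. Passing to subsequences, we may assume that $V\to\infty$ or that $V$ is bounded.

*Case 1: $V\to\infty$.* The Carbery–Wright inequality [14] states that $\mathbb P(|Q|\le xV)=O(d\,x^{1/d})$ for every Gaussian polynomial of degree at most $d$ and $L^2$ norm $V$. Hence $\mathbb P(|Q|\le\sqrt V+1)\to0$. Also $\mathbb P(|F-Q|\ge\sqrt V)\le2/V\to0$. The claim follows.

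*Case 2: $V$ is bounded.* The tensors $T_m=\sum_i a_iv_i^{\otimes m}$ satisfy $\|T_m\|^2=\mathbb EF_m^2$, so their norms are bounded for odd $m$. Put $m_0=2d+1$. We claim that, for each fixed odd $m$,

$$\langle\nabla F_m,\nabla F_{m_0}\rangle\to m_0\mathbf 1\{m=m_0\}\quad\text{in }L^2. \tag{13}$$

By the product formula [12, Chapter 2], the left side is a fixed linear combination of multiple Wiener integrals of the contractions $T_m\otimes_\ell T_{m_0}$, for $1\le\ell\le\min(m,m_0)$. The term with $\ell=m=m_0$ is the constant $m_0\|T_{m_0}\|^2$, which tends to $m_0$. It suffices to show that every other contraction tends to zero in norm.

In every other term, $1\le\ell<m':=\max(m,m_0)$. Let $D=\operatorname{diag}(a)$, and let $U_\ell$ have columns $v_i^{\otimes\ell}$, so that $U_\ell^TU_\ell=R^{\circ\ell}$. Viewed as a matrix, $T_{m'}=U_\ell DU_{m'-\ell}^T$. One of the two indices is at least $d$, and the corresponding $U$ eventually has operator norm at most $\sqrt2$. The other index $\ell'\ge1$ satisfies

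$$\|U_{\ell'}D\|_{op}^4\le\|DR^{\circ\ell'}D\|_F^2\le\|a\|_\infty^2+\nu^2\to0 .$$

So this matrix tends to zero in operator norm. The contraction is its product with a matrix of bounded Frobenius norm, which proves (13).

Now fix $N\ge m_0$ and $\theta>0$. Put $G=\sum_{m\le N}c_mF_m$ and $\varphi(x)=\arctan(x/\theta)$. Gaussian integration by parts and (13) give

$$\mathbb E[F_{m_0}\varphi(G)]=\tfrac1{m_0}\mathbb E\big[\varphi'(G)\langle\nabla G,\nabla F_{m_0}\rangle\big]=c_{m_0}\mathbb E\varphi'(G)+o(1).$$

The left side is at most $\pi/2+o(1)$ in absolute value. Moreover $\varphi'>0$, and $\varphi'\ge1/(2\theta)$ on $[-\theta,\theta]$. Therefore

$$\limsup\mathbb P(|F|\le\eta)\le\limsup\big[\mathbb P(|G|\le\theta)+\mathbb P(|F-G|>\theta/2)\big]\le\frac{\pi\theta}{|c_{m_0}|}+\frac4{\theta^2}\sum_{m>N}c_m^2 .$$

Let $N\to\infty$, and then $\theta\to0$. ∎

We now prove the theorem. For $i\notin S$, let $\tilde x_i$ be the projection of $X_i/\sqrt n$ orthogonally to the columns of $X_S$. Put $v_i=\tilde x_i/\|\tilde x_i\|_2$. Then

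$$h_j=\sum_{i\notin S}C_{ji}\operatorname{sign}\langle v_i,\epsilon\rangle .$$

Put $B_j=\sum_iC_{ij}^2$. Since $C$ has rank at most $n$, Welch's argument [15] gives, for every index set $J$,

$$|J|^2/n=(\operatorname{tr}C_{JJ})^2/n\le\|C_{JJ}\|_F^2\le\sum_{j\in J}B_j. \tag{14}$$

**Part (i).** Gershgorin's theorem gives $C_{11}\succeq I/2$. Hence $|\langle\tilde x_i,\tilde x_l\rangle-C_{il}|\le2k\mu^2\le\mu$. It follows that $\|\tilde x_i\|_2^2\ge1/2$ and $\nu\le4\mu\le4p^{-\alpha}$.

By (14), the set $J=\{j:B_j\le\sqrt{p/n}\}$ has at most $\sqrt{np}=o(p)$ elements. For $j\in S\setminus J$, the vector $(C_{ji})_{i\notin S}$ has entries bounded by one and squared norm at least $\sqrt{p/n}-2\to\infty$. Normalize it and apply Lemma 5.2, with $d>1/\alpha$, to the worst pair $(S,j)$. This gives $\mathbb P(|h_j|\le2\mid S)\to0$ uniformly over such pairs. Thus $N=\#\{j\in S:|h_j|>2\}$ satisfies $\mathbb EN/k\to1$.

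If $\beta^*$ solves (1), then (3) gives $\operatorname{sign}(\beta_j^*)h_j\ge-\|C_{11}\|_\infty\ge-3/2$. So the event in the theorem forces $\operatorname{sign}\beta_j=\operatorname{sign}h_j$ on these $N$ coordinates. The vector $h$ depends only on $(S,\epsilon)$, and the signs of $\beta_S$ are independent of that pair. By convexity, the probability is at most

$$\mathbb E\,2^{-N}\le2^{-k}+1-\mathbb EN/k=2^{-k}+o(1).$$

**Part (ii).** We may assume that $p\ge3$. Choose $j$ maximizing $B_j$ and take $S=\{j\}$. By (14), $B:=B_j\ge p/n$.

The Gram matrix of $\tilde x_i,\tilde x_l$ is a Schur complement of a $3\times3$ principal submatrix of $C$. It is therefore at least $\delta I$, with diagonal entries at most one. Hence $\|\tilde x_i\|_2^2\ge\delta$, and

$$|R_{il}|\le1-\delta\ \ (i\ne l),\qquad \sum_lR_{il}^2\le\delta^{-2}\sum_l(C_{il}-C_{ij}C_{jl})^2\le4B/\delta^2 .$$

By Gershgorin's theorem, $R^{\circ m}\succeq I/2$ for all $m\ge m_1:=2+\lceil\delta^{-1}\log(8B/\delta^2)\rceil$.

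Let $r$ be the projection of $\epsilon$ onto $X_j^\perp$. Applying Lemma 2.1 to both responses $y=r\pm X_j$ gives $|h_j|\le1$ almost surely. By (12), for an absolute constant $c>0$,

$$1\ge\mathbb Eh_j^2\ge\frac{B-1}2\sum_{m\ge m_1}c_m^2\ge\frac{c\,(B-1)}{\sqrt{m_1}} .$$

Since $m_1$ grows only logarithmically in $B$, this bounds $B$, and hence $p/n$, in terms of $\delta$. ∎

### 5.5 Proof of Theorem 4.1

Rescale $y$ and $\lambda$ so that $\beta_{\min}=1$. Since $n\ge2p$, we have $\|C^{-1}\|_{op}=O_P(1)$. Both $\beta^{OLS}$ and $\beta^*$ are therefore within $O_P(\sigma\sqrt{(\log p)/n})=O_P(n^{-1/2})$ of $\beta$ in the $l_\infty$ norm. Put

$$v=(1/\beta_j)_{j\in S},\quad d=C_{11}^{-1}Zw_S,\quad d^0=C_{11}^{-1}v,\quad G=C_{11}^{-1}h,\quad T=\sqrt{2q(\log k)/n}.$$

The vector in Lemma 2.1 is $t=\lambda d-G$. We have $\|Zw_S-v\|_2=O_P(\|v\|_2/\sqrt n)$, and so (6) gives

$$\|d-d^0\|_\infty=O_P(\sqrt{k/n})\,\|d^0\|_\infty=o_P(\|d^0\|_\infty). \tag{15}$$

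Given $\mathcal G$, the vector $G$ is centered normal. Every eigenvalue of its covariance is $(1+o(1))q/n$. In particular, $\|G\|_\infty\le(1+o_P(1))T$.

**Part (i).** Here $\limsup T<1$. The law of $d^0$ is invariant under rotations that fix $v$. Its component along $v$ is $(1+o_P(1))v$. Its orthogonal component has length $O_P(k/\sqrt n)$ and a uniformly distributed direction, so its $l_\infty$ norm is $O_P(\sqrt{k(\log k)/n})=o_P(1)$. Thus $\|d\|_\infty=O_P(1)$. Since $\lambda_0\to0$, w.h.p. $\|t\|_\infty<1$ for all $\lambda\le2\lambda_0$.

Next, $\|C\|_\infty\le1+\sqrt p\,\|C-I\|_{op}=O_P(1+p/\sqrt n)$. Therefore

$$\|C\|_\infty\big/\min_{i\notin S}w_i=O_P(n^{-1/2}+p/n)=o_P(\lambda_0),$$

and Lemma 2.1 applies.

**Part (ii).** Here $1\le(1-3\theta)T$ eventually, for some fixed $\theta>0$. Given $\mathcal G$, write $G$ as the sum of two independent normal vectors, the first having independent entries of variance $(1-o(1))q/n$. Among intervals of a given length, the centered one has the largest normal probability. Hence

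$$\sup_x\mathbb P\big(\|G-x\|_\infty\le(1-\theta)T\mid\mathcal G\big)\le\big(1-k^{-(1-\theta)^2-o(1)}\big)^k\to0. \tag{16}$$

Suppose that $\|\lambda d-G\|_\infty\le1$ for some $\lambda\ge0$. Outside an event of vanishing probability that does not depend on $\lambda$, this implies $\|\lambda d\|_\infty\le3T$. By (15), it also implies $\|\lambda d^0\|_\infty\le4T$ and $\|\lambda d-\lambda d^0\|_\infty\le\theta T$.

The segment $\{\lambda d^0:\lambda\ge0,\ \|\lambda d^0\|_\infty\le4T\}$ has a $\mathcal G$-measurable $\theta T$-net of at most $1+4/\theta$ points. So $G$ lies within $(1-\theta)T$ of one of these points. By (16), this has vanishing probability. ∎

## 6 Computation and Example

### 6.1 Computing the best weights

Given $S$, the weights of Theorem 3.1(ii) come from one linear program: maximize the smallest entry of $Z(C_{11}t+h)$ over $t\in[-1,1]^k$. Under the assumptions of Theorem 4.1, thresholding $\beta^{OLS}$ recovers $S$ w.h.p., so these weights can be computed from the data. Their purpose is to show that the lower bound is attained. Anyone who knows $S$ can of course refit directly.

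### 6.2 An exact design with quadratically many predictors

Let the columns of $X$ be $\sqrt{n/2}\,(e_i-e_l)$ for $1\le i<l\le n$. They are centered and standardized, and $p=\binom n2$. A set of columns is linearly independent exactly when its pairs form a forest on $\{1,\dots,n\}$.

**Theorem 6.1.** *For this design, every forest $S$ and every $y$, LAGS is exact whenever $\lambda w_i>n-1$ for $i\notin S$ and $\lambda w_j<1/\|C_{11}^{-1}\|_\infty$ for $j\in S$.*

*Proof.* Since $\|C\|_\infty=n-1$, every solution is supported on $S$. Write $b_S=\beta_S^*+u$ and $x=r-X_Su$. Then $L(b)$ is a constant multiple of $\sum_{i<l}|x_i-x_l|$.

On each tree of the forest, $r$ is constant and $X_Su$ sums to zero. So the average of $x$ over all permutations within trees is $r$. The sum over pairs in different trees is convex and invariant under these permutations. By Jensen's inequality, these pairs contribute at least $L(\beta^*)$.

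The remaining pairs include those of $S$, which contribute $\|C_{11}u\|_1$. Hence

$$L(b)-L(\beta^*)\ge\|C_{11}u\|_1\ge\|u\|_1/\|C_{11}^{-1}\|_\infty .$$

For $u\ne0$, this exceeds any decrease in the penalty. ∎

For a single true predictor, the left side of (2) equals $n-2$ in this design. The largest correlation is $1/2$, and the three columns of any triangle are linearly dependent. Thus the design hypotheses cannot be dropped from either part of Theorem 3.3.

## 7 Discussion

### 7.1 Related estimators

Our lower bounds concern equality with the oracle fit. They do not prevent LAGS from finding the support, or from being piecewise constant in $\lambda$, when $p>n$.

The obstruction comes from treating all coordinates of the gradient alike. Adaptive Dantzig Selectors that also weight the gradient, as in [16], use a non-symmetric norm and are not covered by Theorem 3.1. Neither are the reweighted Lasso steps of [5].

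Non-normal limits for estimators that minimize an $l_p$ norm of a fixed number of moment conditions were found by de Jong and Han [17]. In Theorem 3.2, the non-normal term instead comes from having proportionally many uninformative conditions. It vanishes both as $\gamma\to0$ and as $\gamma\to\infty$.

### 7.2 Contributions in this paper

For standard Gaussian designs, the sample size required in [1] can be reduced from order $p^2$ to $2p\log k$ with the same weights, and to $2p\log\min(k,p/k)$ with the best weights. No monotone penalty does better, and for $k$ beyond polylogarithmic size neither does any symmetric norm of the gradient. For fixed designs, exactness on all one-predictor models and all responses with $p\gg n$ requires nearly dependent triples of predictors, and it does occur for the design of pairwise differences.

We have not determined the thresholds for correlated Gaussian designs or for $k$ proportional to $p$.
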